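# Minimax Regret of Online Pricing with Partially Ordered Conversion Rates, and the Cost of Deterministic Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trovò, Paladino, Restelli and Gatti improved bandit algorithms for pricing by using two pieces of prior knowledge: conversion rates decrease with the margin, and they are at most $\mu_{\max}$. They gave no lower bound and left open the case in which the rates are only partially ordered. We determine what this knowledge is worth in the worst case, in the stationary model with finitely many arms and a known horizon. For every known partial order, every choice of margins compatible with it and every $\mu_{\max}$, we give a formula that equals the minimax regret up to universal constant factors. The formula is based on a fractional covering program, and the policy that attains it is randomized. Randomization is necessary. For each fixed $\mu_{\max}$, the largest ratio between deterministic and randomized minimax regret, over all horizons and all problems with at most $K$ arms, is $\Theta(\log^* K)$, where $\log^*$ is the iterated logarithm. The ratio is bounded if the order is total, or if $\mu_{\max}\le 1/2$ and the margins differ by a factor smaller than two.

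## 1. Introduction

We consider a seller who shows one of $K$ offers to each of $N$ buyers and observes only whether a sale occurs. Each offer, or *arm*, has a known *gross margin* and an unknown *conversion rate*. The seller wants to lose as little as possible against the most profitable offer.

Trovò et al. [1] observed that such a seller knows more than a generic bandit algorithm does. First, raising the price cannot raise the conversion rate. Second, all rates lie below a known and often tiny value $\mu_{\max}$. They built both properties into deterministic Upper Confidence Bound (UCB) policies and obtained large gains in simulations. Their regret bounds have the same order as those of generic policies, so they do not say how much can be gained.

They also proposed, as future work, to study rates that are only *partially* ordered. This happens as soon as offers differ in more than one respect. A low price with free shipping converts at least as well as a high price without it. However, a low price without free shipping cannot be compared in advance with a high price that includes it.

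We address the two questions together, by finding the best worst-case regret for every partial order up to a constant factor.

### 1.1. Related Works

For a single price in $[0,1]$, Kleinberg and Leighton [2] established the rate $N^{2/3}$ up to logarithmic factors. Cesa-Bianchi et al. [3] proved a lower bound of order $\sqrt{KN}$ for buyers with $K$ possible valuations. The MOSS policy [4] attains $\sqrt{KN}$ on $K$ unrelated arms. Bubeck et al. [5] study adversarial pricing with prices of different scales, and Combes et al. [6] study ordered success probabilities with unimodal rewards. Dai et al. [7] obtain faster rates by offering lotteries, which changes the feedback.

Monotonicity makes the profit Lipschitz in one direction only. This is used in [8] for a single price and in [9] for the coordinatewise order on a cube. These analyses follow that of Lipschitz bandits [10], where packing and covering numbers agree up to a factor of two in the radius. We show that for general partial orders neither number gives the minimax regret.

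Chen et al. [11] use a fractional covering number to characterize which structured bandits are learnable. Their result applies to any model class, but leaves an exponential gap between its upper and lower bounds on the sample complexity. To our knowledge, no earlier result gives the minimax regret up to constants for an arbitrary partial order, or even for an arbitrary list of prices.

Our combinatorial tools come from facility location. The asymmetric $k$-center problem has $O(\log^*)$-approximations [12, 13], with a matching integrality gap and hardness [14, 15]. We adapt the recursive covering of [12], the reduction step of [13] and the layered instances of [14, 15]. Our randomized rounding is a variant of the exponential clocks of An et al. [16]. We prove the versions that we need.

### 1.2. Original Contributions

Let $M=\mu_{\max}N$. From the order, the margins and $M$ we define a precision $\eta^*$. In the stationary model of Section 2 we prove the following.

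- Every policy has worst-case regret at least $M\eta^*/128$, and a randomized policy has regret $O(M\eta^*)$ (Theorems 1 and 2). The constants do not depend on the order, the range of the margins, $K$, $N$ or $\mu_{\max}$.
- The best deterministic policy loses at most a further factor $O(\log^*K)$. For every fixed $\mu_{\max}$ there are problems on which it loses this much (Theorems 3 and 4).
- The factor is bounded for total orders, and when $\mu_{\max}\le1/2$ and the margins differ by a factor smaller than two (Theorem 5).

### 1.3. Paper Organization

Section 2 defines the model and $\eta^*$. Section 3 gives the lower bound, the matching policy and explicit rates. Section 4 treats deterministic policies, and Section 5 concludes. The proofs are in Appendix A.

## 2. Problem Formulation

### 2.1. Partially Ordered Pricing Model

A *problem* consists of arms $1,\dots,K$, margins $a_i>0$, a partial order $\preceq$ on the arms, a value $\mu_{\max}\in(0,1]$ and a horizon $N$. The seller knows all of these. We read $j\preceq i$ as "offer $j$ is at least as generous as offer $i$", and we assume that it implies $a_j\le a_i$. The extreme margins are $a_{\min}$ and $a_{\max}$.

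An *instance* is a vector $\mu\in[0,\mu_{\max}]^K$ such that
$$j\preceq i\ \Longrightarrow\ \mu_j\ge\mu_i .$$
A pull of arm $i$ produces a sale with probability $\mu_i$, independently of the past. Let $r_i=a_i\mu_i$ and $r^*=\max_i r_i$, and let $T_i(t)$ count the pulls of $i$ in the first $t$ rounds. The regret is
$$\overline R_N=Nr^*-\sum_{i=1}^K r_i\,\mathbb E[T_i(N)].$$

The minimax regret $\mathcal R$ is the infimum of $\sup_\mu\overline R_N$ over all policies, including randomized ones. The same infimum over deterministic policies is $\mathcal R^{\det}$. A total order with distinct margins gives the stationary model of [1].

Constants hidden in $O(\cdot)$ and $\asymp$ are universal unless stated otherwise. We set $\log^*z=1$ for $z\le2$, and $\log^*z=1+\log^*(\log_2z)$ for $z>2$.

### 2.2. Affordable Precision

For $\eta>0$, the *substitutes* of arm $i$ are
$$B_\eta(i)=\{j: j\preceq i,\ a_j\ge a_i-\eta\}.$$
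Each of them earns at least $r_i-\mu_{\max}\eta$ per round.

A *cover* of a set $I$ of arms is a vector $x\in[0,\infty)^K$ with $x(B_\eta(i))\ge1$ for all $i\in I$, where $x(B)=\sum_{j\in B}x_j$. Its *mass* is $\sum_jx_j$. Let $\kappa_\eta(I)$ be the least mass of a cover. This is the value of a linear program, and it is monotone and subadditive in $I$. For a number $b$ we write $\kappa_\eta(b)=\kappa_\eta(\{i:a_i\ge b\})$.

**Definition 1.** Let $M=\mu_{\max}N$. A precision $\eta>0$ is *affordable* if
$$b\cdot\max\{a_{\max},\ b\,\kappa_\eta(b)\}\le M\eta^2\quad\text{for every } b\ge\eta \text{ with } \kappa_\eta(b)\ge2. \tag{1}$$
The infimum of the affordable precisions is $\eta^*$.

Any $\eta>a_{\max}$ is affordable, and increasing $\eta$ preserves affordability.

To interpret (1), suppose that $r^*$ is of order $\mu_{\max}b$. Then margins well below $b$ are irrelevant, and testing an arm of margin $a$ to accuracy $\mu_{\max}\eta$ costs regret of order $ab/\eta$. The condition says that the necessary tests cost no more than $M\eta$, which is the loss from settling for precision $\eta$.

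## 3. Limits to Exploiting the Pricing Properties

### 3.1. A Lower Bound for Every Order

**Theorem 1.** *For every problem, $\mathcal R\ge M\eta^*/128$.*

The usual construction hides the best arm in one of several disjoint regions. Ours uses overlapping regions, weighted by the dual of the covering program. The next example shows that counting disjoint regions gives a weaker bound.

**Example 1.** Let the arms be the nonempty bundles $X$ formed from $2^h$ free add-ons. Set $X\preceq Y$ when $X\supseteq Y$, and take $a_X=2-(\log_2|X|)/h$, $\mu_{\max}=1$ and $N=2h^3$.

At $\eta=2/h$, two bundles with the same value of $\lfloor\log_2|X|\rfloor$ have their union as a common substitute. Hence at most $h+1$ of the sets $B_\eta(X)$ are pairwise disjoint. With this packing number in place of $\kappa_\eta$, condition (1) would hold at $\eta=2/h$.

At $\eta=1/2$, a bundle substitutes for at most $2^{h/2}$ of the $2^h$ singletons, so $\kappa_{1/2}(2)\ge2^{h/2}$. Thus $\eta^*\ge1/2$ for large $h$, and packing underestimates the regret by a factor $\Omega(\log\log K)$.

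### 3.2. A Matching Policy

The policy first draws a shortlist of arms and then runs an index rule on it.

Fix an affordable $\eta$. Let $b_0$ be the largest margin with $\kappa_\eta(b_0)\ge2$, or $b_0=0$ if there is none. Put $b_s=2^{-s}b_0$ and split the arms into blocks
$$A_0=\{i:a_i>b_0\},\qquad A_s=\{i:b_s<a_i\le2b_s\}\quad(s\ge1).$$
A block $s\ge1$ is *active* if $b_s\ge4\eta$. For an active block put $\kappa_s=\kappa_\eta(b_s/4)$. By (1),
$$2\le\kappa_s\le16M\eta^2/b_s^2. \tag{2}$$

The top block contributes a single arm $j_0$ to the shortlist, chosen so that
$$B_{2\eta}(i)\subseteq A_0\ \Longrightarrow\ j_0\in B_{3\eta}(i). \tag{3}$$
Lemma 1 in the appendix shows that such an arm exists. Each active block contributes the random set $S_s$ produced by Algorithm 1.

**ALGORITHM 1: Shortlist of an active block $s$**

> **Initialization**
>
> Let $x$ be a cover of $\{i:a_i\ge b_s/4\}$ of mass $\kappa_s$.
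>
> Let $I_s=\{i:b_s/4\le a_i\le2b_s\}$ and $S_s=\emptyset$.
>
> **Loop** until every arm of $I_s$ has been served:
>
> 1. Draw an arm $J$ from the distribution $x/\kappa_s$, and independently draw $W$ uniformly from $[0,1]$.
> 2. If $J\in I_s$ and no earlier draw has served $J$, add $J$ to $S_s$.
> 3. This draw *serves* each $i\in I_s$ with $J\in B_\eta(i)$ and $W\le1/x(B_\eta(i))$.

The index is an empirical conversion rate in which a fixed number of failures is forgiven. Let $Z_j(n)$ be the number of sales in the first $n$ pulls of arm $j$, and let $\ell_j=a_j/(\mu_{\max}\eta)$. Define
$$u_j(n)=\begin{cases}\mu_{\max}&\text{if } n\le\ell_j,\\[2pt] \min\left\{\mu_{\max},\ \dfrac{Z_j(n)}{n-\ell_j}\right\}&\text{if } n>\ell_j.\end{cases}$$

**ALGORITHM 2: Index rule on a shortlist**

> **Input:** $\eta$ and $S=\{j_0\}\cup\bigcup_{s\text{ active}}S_s$.
>
> **Loop** for $t=1,\dots,N$: pull an arm $j\in S$ that maximizes $a_ju_j(T_j(t-1))$, breaking ties by label.

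**Theorem 2.** *If $\eta$ is affordable and the sets $S_s$ are drawn by Algorithm 1, then Algorithm 2 has regret at most $2100\,M\eta$ on every instance. Consequently, for every problem,*
$$\frac{M\eta^*}{128}\le\mathcal R\le2100\,M\eta^*.$$

We have not optimized the constants. Up to these constants, $\mu_{\max}$ and $N$ matter only through their product.

### 3.3. Explicit Rates

**Corollary 1.**

*(i) Suppose that $K\ge2$ and no two arms are comparable, and sort the margins as $a_{(1)}\ge\dots\ge a_{(K)}$. Then*
$$\mathcal R\asymp\max_{2\le k\le K}\min\left\{Ma_{(k)},\ \sqrt{Ma_{(k)}\,(a_{(1)}+k\,a_{(k)})}\right\}.$$

*(ii) Let the arms be $\{1,\dots,n\}^d$ with $n\ge2$, ordered coordinatewise, with margins $(i_1+\dots+i_d)/(dn)$. Then, with $K=n^d$ and constants depending only on $d$,*
$$\mathcal R\asymp\min\left\{M,\ \sqrt{KM},\ M^{(d+1)/(d+2)}\right\}.$$

The case $d=1$ is the model of [1] with evenly spaced prices, and for $\mu_{\max}=1$ it recovers the familiar rates [2, 3, 4]. For $\mu_{\max}\le1/2$, the per-arm bounds behind Theorem 5 of [1] give worst-case regret $O(\sqrt{KM\log(KN)}+K\mu_{\max})$. When $K\le M^{1/3}$, only the logarithmic factor can be removed, and comparison with (i) shows that monotonicity is worth only a constant factor. For larger $K$, monotonicity stops the regret from growing with the number of prices.

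## 4. Limits of Deterministic Policies

The policies of [1], like UCB policies in general, are deterministic once a tie-breaking rule is fixed. The cost of this restriction grows very slowly.

**Theorem 3.** *For every problem, $\mathcal R^{\det}\le O(\log^*\min\{K,M\})\cdot\mathcal R$.*

Nevertheless, the cost is unbounded, whatever the value of $\mu_{\max}$.

**Theorem 4.** *Fix $\mu_{\max}\in(0,1]$. For every $K$ that is large enough in terms of $\mu_{\max}$, there is a problem with at most $K$ arms and a suitable horizon such that*
$$\mathcal R^{\det}=Ma_{\max},\qquad \mathcal R=O\!\left(\frac{Ma_{\max}}{\log^*K}\right).$$

In this problem every deterministic policy sells nothing on some instance whose optimal profit is $Ma_{\max}$. The randomized policy loses only a vanishing fraction of $Ma_{\max}$ on every instance. Hence no deterministic extension of the policies of [1] is minimax optimal up to a constant on all partial orders.

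The example has more arms than rounds, and its ratio $a_{\max}/a_{\min}$ is of order $\log^*K$. In two natural cases the separation disappears.

**Theorem 5.** *We have $\mathcal R^{\det}=O(\mathcal R)$ if either (i) the order is total, or (ii) $\mu_{\max}\le1/2$ and $a_{\max}<2a_{\min}$.*

In case (ii), the low conversion rates guarantee that sales are noisy, and the seller extracts from them the random bits needed to draw the shortlist.

## 5. Conclusions and Future Works

We have determined, up to universal constants, the worst-case value of the two properties used in [1], for any finite partial order in the stationary setting. Table 1 summarizes the results.

| Problems | $\mathcal R$ | Largest $\mathcal R^{\det}/\mathcal R$ |
|---|---|---|
| Total orders | $\asymp M\eta^*$ | $\Theta(1)$ |
| Any order, $\mu_{\max}\le\frac12$, $a_{\max}<2a_{\min}$ | $\asymp M\eta^*$ | $\Theta(1)$ |
| Any order and margins, fixed $\mu_{\max}$ | $\asymp M\eta^*$ | $\Theta(\log^*K)$ |

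Table 1: Minimax regret and cost of determinism.

Our policies need to know $N$ and $\mu_{\max}$. We leave open the cost of adapting to these quantities, and the extension to abruptly changing demand on a partial order.

## References

[1] F. Trovò, S. Paladino, M. Restelli, N. Gatti, Improving multi-armed bandit algorithms in online pricing settings, Int. J. Approx. Reason. 98 (2018).

[2] R. Kleinberg, T. Leighton, The value of knowing a demand curve: Bounds on regret for online posted-price auctions, in: FOCS, 2003.

[3] N. Cesa-Bianchi, T. Cesari, V. Perchet, Dynamic pricing with finitely many unknown valuations, in: ALT, 2019.

[4] J.-Y. Audibert, S. Bubeck, Minimax policies for adversarial and stochastic bandits, in: COLT, 2009.

[5] S. Bubeck, N. R. Devanur, Z. Huang, R. Niazadeh, Online auctions and multi-scale online learning, in: EC, 2017.

[6] R. Combes, A. Proutiere, D. Yun, J. Ok, Y. Yi, Optimal rate sampling in 802.11 systems, arXiv:1307.7309 (2013).

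[7] Y. Dai, T. Lin, A. Slivkins, The power of two choices in dynamic pricing: As good as full feedback, instance-wise, arXiv:2611.10345 (2026).

[8] C. Podimata, A. Slivkins, Adaptive discretization against an adversary: Lipschitz bandits, dynamic pricing, and auction tuning, arXiv:2006.12367.

[9] M. Potfer, V. Perchet, Instance-dependent stochastic Lipschitz bandit, arXiv:2605.29748 (2026).

[10] R. Kleinberg, A. Slivkins, E. Upfal, Bandits and experts in metric spaces, J. ACM 66 (2019).

[11] F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu, Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability, in: NeurIPS, 2024.

[12] R. Panigrahy, S. Vishwanathan, An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem, J. Algorithms 27 (1998).

[13] A. Archer, Two $O(\log^*k)$-approximation algorithms for the asymmetric $k$-center problem, in: IPCO, 2001.

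[14] E. Halperin, G. Kortsarz, R. Krauthgamer, Tight lower bounds for the asymmetric $k$-center problem, ECCC TR03-035 (2003).

[15] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, J. Naor, Asymmetric $k$-center is $\log^*n$-hard to approximate, J. ACM 52 (2005).

[16] H.-C. An, A. Norouzi-Fard, O. Svensson, Dynamic facility location via exponential clocks, arXiv:1411.4476 (2014).

[17] T. Lattimore, C. Szepesvári, Bandit Algorithms, Cambridge University Press, 2020.

[18] J. von Neumann, Various techniques used in connection with random digits, NBS Applied Mathematics Series 12 (1951).

## Appendix A. Proofs of the Theorems

We write $m=\mu_{\max}$ throughout.

### Appendix A.1. Proof of Theorem 1

We use three standard facts [17, Chapters 14 and 15]. Let $\mathbb P$ and $\mathbb P'$ be the laws of the history of a fixed policy under instances $\mu$ and $\mu'$, and let $\mathrm{kl}$ be the Bernoulli divergence.

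- $\mathrm{KL}(\mathbb P,\mathbb P')=\sum_j\mathbb E[T_j(N)]\,\mathrm{kl}(\mu_j,\mu_j')$.
- If $F\in[0,1]$, then $|\mathbb EF-\mathbb E'F|\le\sqrt{\mathrm{KL}(\mathbb P,\mathbb P')/2}$.
- If $0<q\le1/2$, then $\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\frac{2(p-q)^2}{q}$.

It suffices to prove $\mathcal R\ge M\eta/128$ whenever $\eta$ is not affordable. If a value $b$ violates (1), so does the least margin that is at least $b$. Hence there is a largest violating value $b$, and it is a margin. Put $\varepsilon=\eta/4\le b/4$ and fix a policy.

**Case 1: $a_{\max}>2b$ and $b\,a_{\max}>M\eta^2/2$.** Define two instances by
$$\mu_j^\pm=\frac m2\quad\text{if } a_j\le b,\qquad \mu_j^\pm=\frac{m(b\pm\varepsilon)}{2a_{\max}}\quad\text{if } a_j>b.$$
Both are nonincreasing functions of the margin, so both respect the order.

Under $\mu^+$, every arm with $a_j\le b$ loses at least $m\varepsilon/2$ per pull against an arm of margin $a_{\max}$. Under $\mu^-$, every arm with $a_j>b$ loses at least $m\varepsilon/2$ against an arm of margin $b$. Moreover,
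$$\mathrm{KL}(\mathbb P_-,\mathbb P_+)\le\frac{4M\varepsilon^2}{b\,a_{\max}}\le\frac12 .$$
Let $F$ be the fraction of rounds spent on margins at most $b$. The two regrets sum to at least
$$\frac{M\varepsilon}{2}\,(\mathbb E_+F+1-\mathbb E_-F)\ge\frac{M\varepsilon}{4}.$$
One of them is therefore at least $M\eta/32$.

**Case 2: otherwise.** Let $I=\{i:b\le a_i\le2b\}$ and $\kappa=\kappa_\eta(I)$. We claim that
$$\kappa\ge2\qquad\text{and}\qquad b^2\kappa\ge M\eta^2/2. \tag{A.1}$$

If $a_{\max}\le2b$, then $\kappa=\kappa_\eta(b)\ge2$ and $b\kappa\ge a_{\max}$, so the violation of (1) gives (A.1).

If $a_{\max}>2b$, then $b\,a_{\max}\le M\eta^2/2$, and the violation gives
$$b^2\kappa_\eta(b)>M\eta^2\ge2b\,a_{\max}>4b^2.$$
The value $2b$ does not violate (1), so either $\kappa_\eta(2b)<2$ or $4b^2\kappa_\eta(2b)\le M\eta^2$. In both cases $\kappa_\eta(2b)\le\kappa_\eta(b)/2$. Subadditivity gives $\kappa\ge\kappa_\eta(b)/2$, which proves (A.1).

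By linear programming duality, there is a probability vector $(q_i)_{i\in I}$ such that
$$\sum_{i\in I:\ j\in B_\eta(i)}q_i\le\frac1\kappa\qquad\text{for every arm } j. \tag{A.2}$$

Let $r=mb/4$ and $g(z)=r/\max\{z,b/2\}$. This function is nonincreasing, with values in $(0,m/2]$. Define $\mu_j^0=g(a_j)$ and, for each $i\in I$,
$$\mu_j^i=\begin{cases}g(\min\{a_j,\ a_i-\varepsilon\})&\text{if } j\preceq i,\\ g(a_j)&\text{otherwise.}\end{cases}$$
To check that $\mu^i$ is an instance, let $j\preceq k$. If $k\preceq i$, both arms use the first line. Otherwise $\mu_j^i\ge g(a_j)\ge g(a_k)=\mu_k^i$.

The vectors $\mu^i$ and $\mu^0$ differ only at arms $j\preceq i$ with $a_j>a_i-\varepsilon\ge3b/4$. These arms belong to $B_\eta(i)$ and satisfy
$$1\ge\frac{\mu_j^0}{\mu_j^i}=\frac{a_i-\varepsilon}{a_j}\ge1-\frac{\varepsilon}{b}.$$
Hence $\mathrm{kl}(\mu_j^0,\mu_j^i)\le m\varepsilon^2/b^2$.

Let $F_i$ be the fraction of rounds spent in $B_\eta(i)$. By (A.2), $\sum_iq_iF_i\le1/\kappa$ on every history. Together with (A.1), this gives
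$$\sum_iq_i\,\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le\frac{M\varepsilon^2}{b^2\kappa}\le\frac18 .$$
By the second fact and Jensen's inequality, $\sum_iq_i\mathbb E_iF_i\le1/\kappa+1/4\le3/4$. Choose $i$ with $\mathbb E_iF_i\le3/4$.

Under $\mu^i$, the arms outside $B_\eta(i)$ earn at most $r$. Arm $i$ earns
$$\frac{ra_i}{a_i-\varepsilon}\ge r+\frac{r\varepsilon}{2b}=r+\frac{m\eta}{32}.$$
The regret is therefore at least $(N/4)(m\eta/32)=M\eta/128$. ∎

### Appendix A.2. Proof of Theorem 2

For a set $S$ of arms, define
$$\delta(S,i)=\min\big(\{a_i-a_j: j\in S,\ j\preceq i\}\cup\{a_i\}\big).$$
If $j\preceq i$, then $\delta(S,i)\le a_i-a_j+\delta(S,j)$. If $S$ is nonempty, monotonicity gives
$$\max_{j\in S}r_j\ge r_i-m\,\delta(S,i). \tag{A.3}$$

**Lemma 1.** *Let $I$ be nonempty and let $\kappa=\kappa_\eta(I)$. There is a set $D$ of at most $\kappa\ln\kappa+1$ arms that meets $B_{2\eta}(i)$ whenever $B_\eta(i)\subseteq I$. Moreover, an arm $j_0$ satisfying (3) exists.*

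*Proof.* Let $x$ be a cover of $I$ of mass $\kappa\ge1$. Form $D$ from $n=\lfloor\kappa\ln\kappa\rfloor+1$ independent draws from $x/\kappa$. Call $j\in I$ *missed* if $D\cap B_\eta(j)=\emptyset$. This has probability at most $e^{-n/\kappa}<1/\kappa$. Hence, for some outcome, the missed arms have total $x$-mass below $1$.

If $B_\eta(i)\subseteq I$, this set has mass at least $1$, so it contains an arm $j$ that is not missed. Then $D$ meets $B_\eta(j)\subseteq B_{2\eta}(i)$.

For the last claim we may assume that $B_{2\eta}(i)\subseteq A_0$ for some $i$. Take $I=A_0$. The choice of $b_0$ gives $\kappa<2$, so $|D|\le2$. The set $D\cap A_0$ meets every $B_{2\eta}(i)$ contained in $A_0$. The sets $B_\eta(j)$ with $j\in D\cap A_0$ have a common element, since two disjoint ones would force $\kappa\ge2$. Any common element satisfies (3). ∎

**Lemma 2.** *The output of Algorithm 1 satisfies $\mathbb E|S_s|\le\kappa_s$. It also satisfies $\mathbb E\,\delta(S_s,i)\le4\eta$ whenever $b_s/2\le a_i\le2b_s$.*

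*Proof.* Let the draws continue forever, which does not change $S_s$. Each draw serves a given arm of $I_s$ with probability exactly $p=1/\kappa_s\le1/2$. Draw $n$ thus adds an arm with probability at most $(1-p)^{n-1}$. Summing over $n$ gives $\mathbb E|S_s|\le\kappa_s$.

Fix $i$, and let $G$ be the index of the first draw that serves $i$. Place a pointer on the arm of draw $G$, and scan the draws $G-1,\dots,1$ in this order. If the pointer is in $I_s$ and the scanned draw serves it, move the pointer to the arm of that draw.

Given $G$ and draw $G$, the earlier draws are independent, each conditioned on not serving $i$. Each therefore moves the pointer with conditional probability at most $p/(1-p)$. Since $\mathbb E[G-1]=(1-p)/p$, the expected number of moves is at most $1$. The final position $J$ of the pointer satisfies $J\preceq i$ and $\mathbb E[a_i-a_J]\le2\eta$.

If $J\in I_s$, then $J$ was not served before the draw that placed the pointer on it, so $J\in S_s$. If $J\notin I_s$, then $a_J<b_s/4\le a_i/2$, so $a_i\le2(a_i-a_J)$. In both cases $\delta(S_s,i)\le2(a_i-a_J)$. ∎

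The next lemma is stated for general shortlists, since it is also used for Theorems 3 and 5. As in the analysis of MOSS [4; 17, Chapter 9], we compare every arm with the lowest index ever reached by the best one.

**Lemma 3.** *Let $\eta$ be affordable. For each active $s$, let $S_s$ be a possibly random set of arms with margins at most $2b_s$, independent of the outcomes observed by Algorithm 2. Suppose that $\mathbb E|S_s|\le4\kappa_s$ and that $\mathbb E\,\delta(S_s,i)\le\rho$ for all $i\in A_s$. Then Algorithm 2 has regret at most $2M\rho+2076M\eta$.*

*Proof.* Put $b=r^*/(2m)$. If $b<\eta$, the regret is at most $Nr^*<2M\eta$. Assume $b\ge\eta$, and generate in advance an infinite sequence of outcomes for each arm.

**Quality of the shortlist.** An arm $i\notin A_0$ either lies in an active block or has $a_i<8\eta$. Hence $\mathbb E\,\delta(S,i)\le\rho+8\eta$. By (3), an arm $i\in A_0$ either has $\delta(S,i)\le3\eta$ or has a member of $B_{2\eta}(i)$ outside $A_0$. Thus $\mathbb E\,\delta(S,i)\le\rho+10\eta$ for every $i$.

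Let $k$ be the best arm in $S$. By (A.3),
$$\mathbb E[r^*-r_k]\le m(\rho+10\eta). \tag{A.4}$$

**Index of the best arm.** Condition on $S$ and let
$$U=a_k\min\{\mu_k,\ \inf_nu_k(n)\}.$$
Take $0<z\le\mu_k/2$ and $\lambda=2z/\mu_k$. An outcome $X$ of arm $k$ satisfies $\mathbb Ee^{-\lambda X}\le e^{-\lambda\mu_k+\lambda^2\mu_k/2}$. Hence
$$\exp\big(\lambda[\,n(\mu_k-z)-Z_k(n)\,]\big)$$
is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it ever reaches a level $y>0$ with probability at most $1/y$.

If $u_k(n)<\mu_k-z$, then $n(\mu_k-z)-Z_k(n)>\ell_k(\mu_k-z)$. Therefore
$$\mathbb P(r_k-U>a_kz)\le e^{-\lambda\ell_k(\mu_k-z)}\le e^{-z\ell_k}.$$
The left side is nonincreasing in $z$ and vanishes for $z\ge\mu_k$. Integration gives
$$\mathbb E[r_k-U]\le2a_k\int_0^{\mu_k/2}e^{-z\ell_k}\,dz\le\frac{2a_k}{\ell_k}=2m\eta. \tag{A.5}$$

**Pulls of the other arms.** For $v\in[r^*/2,r^*]$, let $\sigma_j(v)=\inf\{n\ge0:a_ju_j(n)<v\}$. If $a_j<b$, then $\sigma_j(v)=0$.

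Suppose that $a_j\ge b$, so that $\ell_j\ge1$, and consider $Y_n=nv-a_jZ_j(n)$. For $n<\sigma_j(v)$, the definition of $u_j$ gives $Y_n\le v\ell_j$. The increments of $Y$ are at most $v$ and have mean $v-r_j$. Optional stopping at $\min\{n,\sigma_j(v)\}$, followed by $n\to\infty$, gives
$$\mathbb E[(v-r_j)_+\,\sigma_j(v)]\le v(\ell_j+1)\le2r^*\ell_j=\frac{4ba_j}{\eta}. \tag{A.6}$$
Here the left side is read as zero when $v\le r_j$.

**Total regret.** Let $E$ be the event $U\ge r^*/2$. Outside $E$, the realized regret $\sum_j(r^*-r_j)T_j(N)$ is at most $Nr^*\le2N(r^*-U)$.

On $E$, every arm satisfies $a_ju_j\ge U$ at the time it is pulled, so $T_j(N)\le\sigma_j(U)$. The realized regret is then at most
$$N(r^*-U)+\sum_{j\in S\setminus\{k\}}(U-r_j)_+\,\sigma_j(U).$$
Given $S$, the variable $U$ is independent of the outcomes of the arms $j\ne k$. Combining (A.4)–(A.6) yields
$$\overline R_N\le2M\rho+24M\eta+\frac{4b}{\eta}\,\mathbb E\Big[\mathbb 1_E\sum_{j\in S\setminus\{k\}:\ a_j\ge b}a_j\Big].$$

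If $b>b_0$, the only arm of $S$ that can have margin at least $b$ is $j_0$. On $E$ we have $a_k\ge U/m\ge b$, so $k=j_0$ and the sum is empty.

If $b\le b_0$, then (1) gives $a_{\max}\le M\eta^2/b$. By (2), the expectation is at most
$$a_{\max}+\sum_{s\text{ active}:\ b_s\ge b/2}8b_s\kappa_s\le\frac{M\eta^2}{b}+128M\eta^2\sum_{s:\ b_s\ge b/2}\frac1{b_s}\le\frac{513M\eta^2}{b}.$$
Since $24+4\cdot513=2076$, the lemma follows. ∎

By Lemma 2 we may apply Lemma 3 with $\rho=4\eta$, which gives regret at most $2084M\eta$. Taking the infimum over affordable $\eta$ and using Theorem 1 proves Theorem 2. ∎

### Appendix A.3. Proof of Corollary 1

(i) Here $\kappa_\eta(b)$ is the number of arms with margin at least $b$. Definition 1 gives
$$\eta^*=\max_{k\ge2}\min\left\{a_{(k)},\ \sqrt{a_{(k)}\max\{a_{(1)},\,k\,a_{(k)}\}/M}\right\}.$$

(ii) For $\eta\le1$, cut each axis into at most $2/\eta$ intervals of diameter at most $n\eta$. The least corners of the resulting boxes form a cover, so $\kappa_\eta(b)\le\min\{K,(2/\eta)^d\}$. Hence
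$$\eta^*\le\min\{1,\ \sqrt{K/M},\ 2M^{-1/(d+2)}\}.$$

Conversely, let $\eta<1/3$ be affordable. Some arm has margin $1$ and some arm has margin in $[1/2,2/3]$. Their sets of substitutes are disjoint, so $\kappa_\eta(1/2)\ge2$. At least $K/2$ arms have margin at least $1/2$, and each arm substitutes for at most $(dn\eta+1)^d$ arms. Summing the covering constraints gives
$$\kappa_\eta(1/2)\ge\tfrac12(d\eta+1/n)^{-d}.$$
Condition (1) now implies $M\eta^2\ge c_d\min\{K,\eta^{-d}\}$ for some $c_d>0$, which is the matching lower bound on $\eta^*$.

Both claims follow from Theorem 2. ∎

### Appendix A.4. Proof of Theorem 3

Fix an affordable $\eta$ and an active block $s$, and let $x$ be as in Algorithm 1. Apply Lemma 1 to $\{i:a_i\ge b_s/4\}$, and keep only the arms that lie in some $B_{2\eta}(i)$ with $i\in A_s$. The resulting set $D_s$ meets all these sets and has at most $\kappa_s\ln\kappa_s+1$ arms. Since $b_s\ge4\eta$, its margins lie in $[b_s/2,2b_s]$.

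We shrink this set repeatedly. Suppose that the current set $D$ has at most $y\kappa_s$ arms, with $y\ge1$.

1. Discard the arms of margin below $b_s/4$.
2. Draw $\lceil\kappa_s\ln y\rceil$ arms independently from $x/\kappa_s$.
3. Replace each remaining $j\in D$ by a drawn arm in $B_\eta(j)$ if there is one, and otherwise keep $j$.

The expected number of arms with no drawn substitute is at most $y\kappa_se^{-\ln y}=\kappa_s$. Hence some outcome leaves at most $(\ln y+2)\kappa_s$ arms, and we fix such an outcome.

For $y\ge100$ we have $\ln y+2\le\log_2y$, and two steps take any $y\le100$ below $4$. After $L=O(\log^*\kappa_s)$ steps we therefore have a deterministic set $S_s$ of at most $4\kappa_s$ arms, all with margin at most $2b_s$.

Follow an arm $i\in A_s$ through its successive replacements. They all lie in $B_{(L+2)\eta}(i)$. If none is discarded, then $\delta(S_s,i)\le(L+2)\eta$. If one is discarded, its margin is below $a_i/2$, so $\delta(S_s,i)\le a_i\le2(L+2)\eta$.

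We have $\kappa_s\le K$, and (2) gives $\kappa_s\le M$. Lemma 3 thus applies with $\rho=O(\eta\log^*\min\{K,M\})$. Taking the infimum over $\eta$ and using Theorem 1 completes the proof. ∎

### Appendix A.5. Proof of Theorem 4

**Construction.** For an integer $h\ge1$, define
$$d_0=\left\lceil\frac{2(h+1)^2}{m}\right\rceil+2,\qquad d_{s+1}=\binom{d_s^2}{d_s},\qquad w_s=d_sd_{s+1}\cdots d_{h-1},\qquad w_h=1.$$
Note that $\sum_{s<h}w_s<2w_0$.

The arms form layers $V_0,\dots,V_h$ with $|V_s|=d_sw_s$. For $s<h$, divide $V_s$ into $w_{s+1}$ groups of $d_s^2$ arms. For each subset of size $d_s$ of a group, create one arm of $V_{s+1}$ whose *parents* are the members of that subset. This creates $d_{s+1}w_{s+1}$ arms, as required.

Let $j\preceq i$ if $j=i$ or $j$ is an ancestor of $i$. Give the arms of $V_s$ margin $s+1/2$, and set $N=(d_0-2)w_0$.

**Randomized policies.** Put weight $1/d_s$ on every arm of $V_s$, for each $s<h$. At $\eta=1$ this covers all arms of margin at least $1$, and its mass is below $2w_0$. The left side of (1) is thus at most $2w_0(h+1)^2\le M$. Hence $\eta=1$ is affordable, and $\mathcal R\le2100M$.

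**Deterministic policies.** Let $P$ be the set of arms that the policy pulls when it never observes a sale, so $|P|\le N$. Call an arm $i$ *clean* if no $j\preceq i$ belongs to $P$. Let $G_s$ count the clean arms of $V_s$, so that $G_0=d_0w_0-|P\cap V_0|$.

A group with $g$ clean arms has $\binom g{d_s}\ge g-d_s$ subsets of size $d_s$ made of clean arms. Summing over the $w_{s+1}$ groups and using $w_{s+1}d_s=w_s$ gives
$$G_{s+1}\ge G_s-w_s-|P\cap V_{s+1}|.$$
Therefore $G_h>d_0w_0-2w_0-N=0$.

Choose a clean arm $i\in V_h$. Set $\mu_j=m$ for $j\preceq i$ and $\mu_j=0$ otherwise. This is an instance. By induction on the rounds, the policy pulls only arms of $P$ and never sells. Its regret is $Ma_{\max}$, the largest possible value.

**Number of arms.** We have $d_{s+1}\le2^{d_s^2}\le2^{2^{d_s}}$. The number of arms $K_h$ satisfies
$$K_h\le(h+1)d_h^{\,h+1}\le d_h^{\,d_h}\le2^{2^{d_h}}.$$
Hence $\log^*K_h\le2h+2+\log^*d_0<3h$ once $h$ is large in terms of $m$. Given a large $K$, take $h=\lfloor(\log^*K)/3\rfloor$. Then $K_h<K$ and $a_{\max}=h+1/2\ge(\log^*K)/4$, which proves the theorem. ∎

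### Appendix A.6. Proof of Theorem 5

Fix an affordable $\eta$. By Theorem 1, it suffices to give a deterministic policy with regret $O(M\eta)$.

(i) Scan each active block upward in the total order. Select its first arm, and then each arm whose margin exceeds that of the last selected arm by more than $\eta$. The selected arms have disjoint sets of substitutes, so there are at most $\kappa_s$ of them. Lemma 3 applies with $\rho=\eta$.

(ii) Rescale the margins and $\eta$ so that $a_{\min}=1$. If $\eta\ge1/8$, any policy has regret at most $2M\le16M\eta$. If $b_0=0$, the policy of Theorem 2 is already deterministic.

In the remaining case, block $1$ is active and all later blocks are empty, so we take $S_s=\emptyset$ for $s\ge2$. The number $\kappa_1$ is the least mass of a cover of all arms, and (1) with $b=1$ gives $\kappa_1\le M\eta^2$.

**Few bits suffice.** Let $D_1$ be the set from Appendix A.4, and let $S_1$ be the output of Algorithm 1. Consider the random vector
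$$\big(|S_1|,\ (\delta(S_1,j))_{j\in D_1}\big)\in\mathbb R^{|D_1|+1}.$$
By Carathéodory's theorem, some distribution $p$ on at most $|D_1|+2$ possible outputs gives this vector the same mean.

Let $L=\lceil\log_2(|D_1|+2)\rceil=O(\log\kappa_1)$. The integers $\lfloor2^{L+1}p(S')\rfloor$ sum to at least $2^L$. Hence there is a distribution $p'\le2p$ whose probabilities are multiples of $2^{-L}$, and it can be sampled with $L$ fair bits. By Lemma 2, under $p'$ we have
$$\mathbb E|S_1|\le2\kappa_1,\qquad \mathbb E\,\delta(S_1,i)\le2\eta+8\eta\quad\text{for all } i\in A_1.$$

**Obtaining the bits.** We use von Neumann's method [18]. A *trial* of arm $j$ consists of two pulls, and it *succeeds* if exactly one of them is a sale. Since $m\le1/2$, it succeeds with probability $2\mu_j(1-\mu_j)\ge\mu_j$. Given success, the position of the sale is a fair bit, independent of the past.

A minimal arm is its own only substitute, so there are at most $\kappa_1$ minimal arms. A *sweep* makes one trial of each minimal arm, followed by $L$ trials of each arm that has already succeeded. We repeat sweeps and stop as soon as $L$ bits have been collected. Each sweep takes at most $2(\kappa_1+L^2)$ rounds.

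We may assume $r^*>0$. A minimal arm $j$ below an optimal arm has $\mu_j\ge r^*/2$. On average, at most $1/\mu_j$ sweeps occur up to its first success. Every later complete sweep tries $j$ at least $L$ times, and $L$ successes take at most $L/\mu_j$ trials on average. The expected number of sweeps is therefore at most $2/\mu_j+1\le3/\mu_j$. The regret of this phase is at most
$$r^*\cdot\frac3{\mu_j}\cdot2(\kappa_1+L^2)\le12(\kappa_1+L^2)=O(\kappa_1)=O(M\eta).$$

The policy then uses the bits to draw $S_1$ from $p'$ and runs Algorithm 2 on fresh observations. For the analysis, let the first phase finish even if it exceeds the horizon, and let the second phase last a full $N$ rounds. This can only increase the regret. The bits are then uniform, and Lemma 3 with $\rho=10\eta$ bounds the regret of the second phase by $O(M\eta)$. ∎
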